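# Nash Stable Coalition Structures under Size-Dependent Utilities: A Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric pairwise utilities guarantee a Nash stable coalition structure, and offline algorithms that learn a *pure* stable outcome rely on this fact. We ask how much of the guarantee survives when mutual utilities are scaled by a smooth function of the coalition's relative size. We prove a dichotomy for every fixed number $k\ge2$ of possibly overlapping coalitions. If the scaling is constant, a stable outcome exists. For *every* other scaling, there are symmetric $n$-agent games in which each coalition structure lets some agent gain $\sqrt n/\operatorname{polylog} n$ by deviating. This is ***optimal*** up to logarithmic factors, even among games with arbitrary asymmetric preferences. The proof shows that the existence theorems for potential games and for anonymous games cannot be combined: the sum of a network coordination game and a two-action anonymous game can be almost as far from a pure equilibrium as any Lipschitz game. As a consequence, we determine, up to logarithmic factors, the best approximation to Nash stability that offline learning of pure strategies can reach.

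## 1 Introduction

A research institute must divide its staff between two programs. Past projects reveal how well any two researchers work together, and the benefit of a collaboration is mutual. However, a larger program has better facilities, so each collaboration is worth more inside it. The director wants a division in which nobody gains much by asking for a transfer. Preferences are reciprocal, and one transfer barely changes a program's size, so she may expect that enough data will reveal such a division.

*Hedonic games* [12] model such situations. If preferences are additively separable and symmetric, a potential function yields a *Nash stable* partition [6]. Cohen [9] extended this argument to possibly overlapping coalitions and used it to justify learning pure stable outcomes offline. The argument treats mean utilities as independent of coalition sizes. Yet the coverage assumption of [9] concerns sizes, its impossibility instances use size-dependent utilities, and its main experiments scale utilities within a coalition $C$ by $|C|/(n+1)$. This leaves open whether such games contain an approximately stable partition to be learned.

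There is a good reason to expect one. With the scaling factors frozen, the game has a potential. If only sizes mattered, it would be anonymous, and some pure outcome would be stable up to an additive constant [3, 10]. In this paper, we show that the expectation fails by nearly the largest possible margin.

**Contributions.** For every non-constant smooth scaling, we prove that the worst-case gap of the most stable coalition structure is $\tilde\Theta(\sqrt n)$ (Theorem 2). The upper bound follows from [3] and does not use symmetry; our contribution is the lower bound. For the scaling used in [9], it holds with two disjoint coalitions that are open to all agents. It follows from a general result (Theorem 1): a coordination game with an exact pure equilibrium and an anonymous game with a pure $O(n^{-1/2})$-equilibrium can sum to a game with no pure $(\sqrt n/\operatorname{polylog}n)$-equilibrium. Finally, $\tilde O(n)$ offline samples suffice to reach the barrier, and no dataset can overcome it (Corollary 1). Our bounds are asymptotic, and the power of the logarithm is large.

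## 2 Related Works

Size-dependent utilities appear in fractional hedonic games [2] and their generalization in [11]. Symmetric fractional hedonic games need not have an exactly Nash stable partition [5]. However, non-existence alone does not rule out a partition in which every incentive to deviate is worth only a few pairwise utilities. We bound this incentive in large games.

Pure equilibria exist in potential games [17], and approximately in games close to them [8]. A second line of work obtains pure equilibria when each agent has little influence [19, 15]. If one agent changes another's payoff by at most $L$, then anonymous games with boundedly many actions have a pure $O(L)$-equilibrium [3, 10]. For general games, Azrieli and Shmaya [3] proved an $O(L\sqrt{n\log n})$ upper bound and an $\Omega(L\sqrt n)$ lower bound. Their lower bound is the closest result to ours. It sets two groups in zero-sum conflict through a random matrix, so its asymmetry has rank $\Omega(n)$. In Theorem 1, the antisymmetric part of the interaction matrix has rank *two*. We know of no earlier growing lower bound for sums of potential and anonymous games. Mixtures of coordination and conflict have also been studied computationally [7, 4, 1], whereas our obstruction is unconditional.

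Our proof borrows several ideas. Exponentially long paths are standard in fixed-point lower bounds [14]. Superposing spirals of separated frequencies comes from Nash's embedding theorem [18]. Simulating a non-quadratic term through a piecewise-constant approximation of its derivative appears in [4]. Approximating Euclidean balls by sums of segments is due to [13].

## 3 Preliminaries

We use the ***possibly overlapping coalition formation*** (POCF) games of [9]. There are $n$ agents and $k$ candidate coalitions. Agent $i$ picks an action $a_i$ from a family $\mathcal A_i$ of non-empty subsets of $[k]$. A joint action $\mathbf a$ forms the coalitions $C_\ell^{\mathbf a}=\{i:\ell\in a_i\}$.

A ***scaling*** is a $C^2$ function $\alpha:[0,1]\to[0,1]$ that is positive on $(0,1]$. Given base utilities $u^\ell_{i,j}\in[-1,1]$, agent $i$'s mean utility is
$$d_i(\mathbf a)=\sum_{\ell\in a_i}\alpha\Big(\frac{|C_\ell^{\mathbf a}|}{n+1}\Big)\sum_{i\ne j\in C_\ell^{\mathbf a}}u^\ell_{i,j}.$$
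The game is ***symmetric*** if $u^\ell_{i,j}=u^\ell_{j,i}$ for all $i,j,\ell$. Two agents then always derive the same utility from each other. The experiments of [9] use $\alpha(s)=s$.

### 3.1 Nash Stability in Size-Dependent Games

The ***duality gap*** of a joint action is
$$\operatorname{Gap}(\mathbf a)=\max_i\max_{a_i'\in\mathcal A_i}\,[d_i(\mathbf a_{-i},a_i')-d_i(\mathbf a)].$$
We call $\mathbf a$ *Nash stable* (NS) if its gap is zero. Let $g_{\alpha,k}(n)$ be the supremum of $\min_{\mathbf a}\operatorname{Gap}(\mathbf a)$ over symmetric games. Known results give two baselines.

**Lemma 1.** *If $\alpha$ is constant, then $g_{\alpha,k}(n)=0$. For any fixed $\alpha$ and $k$, every game, symmetric or not, has a joint action with gap $O(\sqrt{n\log n})$.*

*Proof.* For constant $\alpha$, half the total utility is a potential [6, 9]. In general, one agent changes another's utility by at most $L=k(1+\max|\alpha'|)$. By [3], a game with this property and at most $K$ actions per agent has a pure $L\sqrt{8n\log(2Kn)}$-equilibrium. Here $K\le2^k$. ∎

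### 3.2 Ball Systems

We first work with a few continuous players, each of whom will later become a crowd of agents. In a ***ball system***, player $\nu$ chooses a point $v_\nu$ in a Euclidean unit ball and feels a ***force*** $F_\nu(v)$. Her ***regret*** is
$$R_\nu=\max_{\|v'\|\le1}\langle F_\nu,v'-v_\nu\rangle=\|F_\nu\|-\langle F_\nu,v_\nu\rangle .$$
A point is ***$\zeta$-stable*** if all regrets are at most $\zeta$. Directly from the definition,
$$R_\nu\ge-\langle F_\nu,v_\nu\rangle,\qquad R_\nu\ge(1-\|v_\nu\|)\|F_\nu\|,\qquad \Big\|v_\nu-\frac{F_\nu}{\|F_\nu\|}\Big\|^2\le\frac{2R_\nu}{\|F_\nu\|}.\tag{1}$$
Changing a force by $e$ changes the regret by at most $2\|e\|$. A one-dimensional player is a ***dial***. *Adding a term* $\psi$ means adding $\nabla_{v_\nu}\psi$ to every force.

Throughout, $d$ is a sufficiently large integer, $m=2^{d+1}$ and $\gamma=1/(20d)$. A system is ***small*** if it has $d^{O(1)}$ players, each of dimension at most $m+1$, and its forces are the gradient of $\frac12\langle v,Qv\rangle+\langle \mathbf c,v\rangle$, where $Q$ is symmetric and $\|Q\|,\|\mathbf c\|\le d^{O(1)}$. Matrix norms are operator norms.

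## 4 Coordination Games with Size Preferences

Our plan is to build a *contrarian*: a player $w\in\mathbb R^m$ who, at every stable point, has moved against a weak external force, whatever its direction. If $m$ agents exert that force and wish to align with $w$, they can never all be satisfied. The difficulty is that $w$ must be held at rest in $m$ unstable directions, while coalition size supplies only one non-reciprocal signal.

### 4.1 Creating Many Unstable Directions from One Rotation

A path of invertible symmetric matrices cannot change the number of positive eigenvalues. A rotation in one plane can change it by two. We use the same plane repeatedly and move the resulting unstable directions elsewhere.

Fix smooth functions $f,p$ that take the following values and are monotone between consecutive columns. Put $q=1-|p|$, which is also smooth.

| $t$ | $-1$ | $-\frac57$ | $-\frac37$ | $-\frac17$ | $\frac17$ | $\frac37$ | $\frac57$ | $1$ |
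|---|---|---|---|---|---|---|---|---|
| $f(t)$ | $-1$ | $-1$ | $1$ | $1$ | $-1$ | $-1$ | $1$ | $1$ |
| $p(t)$ | $-1$ | $-1$ | $-1$ | $0$ | $0$ | $1$ | $1$ | $1$ |

In any dimension, let $Jw=(w_2,-w_1,0,\dots,0)$. For $t_0,\dots,t_d\in[-1,1]$, define matrices $M_h$ of order $2^{h+1}$ by
$$M_0=J+p(t_0)I,\qquad M_h=\begin{pmatrix}M_{h-1}&q(t_h)I\\ q(t_h)I&p(t_h)I\end{pmatrix}.$$

**Lemma 2.** *Suppose $|t_{h-1}-f(t_h)|\le\frac27$ for all $h\in[d]$. Then $M_d$ is invertible and $\|M_d^{-1}\|\le\frac43(d+2)$. Moreover, $M_d=J+I$ if $t_d\ge\frac57$, and $M_d=J-I$ if $t_d\le-\frac57$.*

*Proof.* (*Sketch*) As $t_h$ increases, the inner matrix runs through its path forward, backward, and forward again. During the backward run, the off-diagonal blocks ensure invertibility. See Appendix A. ∎

The path is exponentially long in $d$, but has only $d+1$ controls. To operate them, we temporarily allow a dial $X$ to carry an ***instruction*** $X=\varphi(\xi)$. Here $\xi$ is a coordinate of another player, and $\varphi$ belongs to a fixed finite list of smooth functions on $\mathbb R$ that map $[-1,1]$ into itself. A point is ***$\zeta$-obedient*** if every instruction holds within $\zeta$ and every uninstructed player has regret at most $\zeta$.

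**Lemma 3.** *There is a small system with $O(d)$ instructions and an uninstructed player $w\in\mathbb R^m$ with the following property. If $\gamma\theta$ is added to the force on $w$, for any unit vector $\theta$, then every $d^{-6}$-obedient point satisfies*
$$\langle\theta,w\rangle\le-\gamma/4.\tag{2}$$

*Proof.* (*Sketch*) We make the force on $w$ close to $M_dw+\gamma\theta$. The instructions select $J-I$ when $w$ is large, which rules out this case. Invertibility then makes $w$ small, so they select $J+I$. Hence $w\approx-\gamma(J+I)^{-1}\theta$. See Appendix B. ∎

### 4.2 Enforcing All Instructions with One Asymmetry

Next, we replace the instructions by a single force that is not reciprocated.

**Lemma 4.** *There are a small system without instructions, containing a player $w\in\mathbb R^m$ and dials $a,b$, and numbers $\kappa\in(0,1]$ and $\zeta\ge d^{-O(1)}$ with the following property. Add $-\kappa a$ to the force on $b$, and add $\gamma\theta$ to the force on $w$, for any unit vector $\theta$. Then every $\zeta$-stable point satisfies (2).*

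*Proof.* (*Sketch*) One rotation of constant accuracy enforces two instructions to any desired accuracy. One instruction, in turn, simulates a rotation. A binary tree of these devices enforces $r$ instructions at a cost polynomial in $r$. See Appendix C. ∎

### 4.3 Sums of Potential and Anonymous Games

Consider agents with actions $x_i\in\{-1,1\}$ and payoffs $x_iH_i(x)$, where
$$H_i(x)=\sum_{j\ne i}u_{i,j}x_j+\Big(\beta_i+\lambda_i\sum_{j\ne i}x_j\Big),\qquad u_{i,j}=u_{j,i}.\tag{3}$$
The first part is a network coordination game. The second is anonymous, as it depends only on how many others choose each action.

**Theorem 1.** *There is an absolute constant $c$ such that, for every sufficiently large $n$, some game (3) with $|u_{i,j}|\le1$, $|\beta_i|\le n$ and $|\lambda_i|\le n^{-1/2}$ satisfies*
$$\min_i x_iH_i(x)<-\frac{\sqrt n}{\log^c n}\qquad\text{for every }x\in\{-1,1\}^n.$$

*Proof.* (*Sketch*) We represent each player of Lemma 4 by $m\cdot d^{O(1)}$ agents. The crowd representing $a$ is by far the largest, so coalition size reveals $a$ to the crowd representing $b$. Another $m$ agents encode $\theta$. If all crowds are nearly stable, then (2) makes one of these agents unstable. See Appendix D. ∎

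**Remark 1.** The coordination part alone has an exact pure equilibrium. The anonymous part alone has a pure $O(n^{-1/2})$-equilibrium [3, 10]. Maximizing the potential while ignoring the terms $\lambda_i$ gives a pure $O(\sqrt n)$-equilibrium of (3). By Theorem 1, no other choice improves on this by more than logarithmic factors in the worst case.

## 5 Size-Dependent Utilities

### 5.1 The Dichotomy

We can now classify all scalings.

**Theorem 2.** *There is an absolute constant $c'$ such that the following holds for every fixed scaling $\alpha$ and $k\ge2$. If $\alpha$ is constant, then $g_{\alpha,k}(n)=0$. Otherwise, for all sufficiently large $n$,*
$$\frac{\sqrt n}{\log^{c'}n}\le g_{\alpha,k}(n)\le O\big(\sqrt{n\log n}\big).$$
*If $\alpha(s)\ne\alpha(1-s)$ for some $s\in(0,1)$, the lower bound holds even when $\mathcal A_i=\{\{1\},\{2\}\}$ for every agent.*

*Proof.* (*Sketch*) We surround the agents of Theorem 1 with agents whose memberships are fixed. Relative sizes then stay in a short interval, and the linearization of $\alpha$ produces the anonymous part of (3). Lemma 1 gives the remaining claims. See Appendix E. ∎

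### 5.2 Learning Approximate NS Pure Strategies

Let $\alpha(s)=s$ and $\mathcal A_i=\{\{1\},\{2\}\}$ for all $i$. The dataset contains $M$ independent, uniformly random joint actions, an exploration policy that satisfies the coverage assumption of [9]. For each pair in a coalition $C_\ell$, *semi-bandit* feedback reports a value in $[-1,1]$ with mean $\frac{|C_\ell|}{n+1}u^\ell_{i,j}$.

**Corollary 1.** *For every $\delta\in(0,1)$, a learner with $M=O(n\log(n/\delta))$ samples can output a partition with gap $O(\sqrt{n\log n})$, with probability at least $1-\delta$. For all large $n$, there is a symmetric game in which every learner that outputs a partition has gap at least $\sqrt n/\log^{c'}n$, for every $M$.*

*Proof.* The lower bound is Theorem 2. For the upper bound, fix $i,j,\ell$ and keep the samples with $i,j\in C_\ell$ and $|C_\ell|\ge(n+1)/2$. Each sample is kept with probability at least $1/8$. Dividing its feedback by $|C_\ell|/(n+1)$ gives a variable in $[-2,2]$ with mean $u^\ell_{i,j}$. By Hoeffding's inequality and a union bound, all averages, clipped to $[-1,1]$, are accurate within $n^{-1/2}$ with probability at least $1-\delta$. Every gap is then estimated within $2\sqrt n$. Apply Lemma 1 to the estimated game. ∎

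## 6 Conclusions and Future Work

We showed that under any non-constant smooth scaling, symmetric preferences give essentially the same worst-case guarantee for pure Nash stability as arbitrary preferences. Guarantees for learning pure strategies in such games must therefore assume that a stable partition exists, or compare against the most stable one.

Three questions remain. Can the logarithmic factors be removed? Does the barrier persist when all base utilities are non-negative? Does it appear for random utilities, such as those used in experiments?

## A Proof of Lemma 2

Suppose $t_h\ge\frac57$. Then $p(t_h)=f(t_h)=1$ and $q(t_h)=0$, so $t_{h-1}\ge\frac57$ when $h\ge1$. By induction, $M_h=J+I$. Likewise, $t_h\le-\frac57$ gives $M_h=J-I$.

We have $\|M_0\|\le\sqrt2$ and $\|M_h\|\le\max\{\|M_{h-1}\|,1\}+1$, so $\|M_h\|\le h+2$. We prove $\|M_h^{-1}\|\le\frac43(h+2)$ by induction, starting from $\|M_0^{-1}\|\le1$.

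Write $p=p(t_h)$ and $q=q(t_h)$. If $q=0$, then $M_h$ is block diagonal with $|p|=1$, and the induction hypothesis applies. Otherwise, let $T=pM_{h-1}-q^2I$. There are three cases:

- If $p=0$, then $T=-I$.
- If $-1<p<0$, then $f(t_h)=1$, so $M_{h-1}=J+I$.
- If $0<p<1$, then $f(t_h)=-1$, so $M_{h-1}=J-I$.

In each case, the symmetric part of $T$ is $-(|p|+q^2)I\preceq-\frac34I$. Hence $\|T^{-1}\|\le\frac43$. Finally,
$$M_h\begin{pmatrix}pI&-qI\\-qI&M_{h-1}\end{pmatrix}=\begin{pmatrix}T&0\\0&T\end{pmatrix},$$
and the second factor on the left has norm at most $h+2$. ∎

## B Proof of Lemma 3

The matrix multiplying $p(t_h)$ in $M_d$ is an orthogonal projection. The matrix multiplying $q(t_h)$ is symmetric with eigenvalues in $\{0,\pm1\}$, so it is a difference of two orthogonal projections. Thus
$$M_d=J+\sum_{j=1}^{3d+1}c_j\Pi_j,$$
where the $\Pi_j$ are fixed orthogonal projections and each $c_j$ is $p(t_h)$ or $\pm q(t_h)$ for some $h$.

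**Construction.** Let $\eta=d^{-3}$. The uninstructed players are $w\in\mathbb R^m$ and $(y_j,\mathbf y_j)\in\mathbb R\times\mathbb R^m$ for $0\le j\le3d+1$. The remaining players are dials with the instructions
$$t_d=\varphi_0(y_0),\quad t_{h-1}=f(t_h),\quad \tau_j=\frac1{2+c_j},\quad Y_1=w_2,\quad Y_2=-w_1.$$
Here $\varphi_0$ is a fixed smooth monotone function equal to $-1$ below $0.9$ and to $1$ above $0.95$. The potential is
$$Y_1w_1+Y_2w_2+\eta\big(y_0+\langle\mathbf y_0,w\rangle\big)+\sum_{j\ge1}\Big[\frac{\tau_jy_j}{\eta^2}+\frac{\langle\mathbf y_j,\Pi_jw\rangle}{\eta}-\|\Pi_jw\|^2\Big].$$
This system is small. Fix an $\eta^2$-obedient point, and note that Lemma 2 applies to it.

**The force on $w$.** For $j\ge1$, the force on $(y_j,\mathbf y_j)$ is $\eta^{-2}(\tau_j,\eta\Pi_jw)$, and $\tau_j\ge\frac14$. By (1), this player is within $O(\eta^2)$ of the normalized force. The $j$-th bracket therefore exerts on $w$ the force
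$$\eta^{-1}\Pi_j\mathbf y_j-2\Pi_jw=\Big(\frac1{\sqrt{\tau_j^2+\eta^2\|\Pi_jw\|^2}}-2\Big)\Pi_jw+O(\eta)=c_j\Pi_jw+O(\eta).$$
The other terms contribute $Jw+O(\eta)$. Hence
$$F_w=M_dw+\gamma\theta+e,\qquad\|e\|=O(d\eta)=o(\gamma).$$

**The value of $t_d$.** The force on $(y_0,\mathbf y_0)$ is $\eta(1,w)$. By (1), $y_0$ is within $\sqrt{2\eta}$ of $(1+\|w\|^2)^{-1/2}$. If $\|w\|\ge\frac12$, this gives $y_0<0.9$, so $M_d=J-I$. If $\|w\|\le\frac14$, it gives $y_0>0.95$, so $M_d=J+I$.

**Conclusion.** If $\|w\|\ge\frac12$, then $R_w\ge-\langle F_w,w\rangle\ge\frac14-2\gamma>\eta^2$, a contradiction. Thus $\|w\|<\frac12$, and (1) gives $\|F_w\|\le2\eta^2$. It follows that $M_dw=-\gamma\theta+e'$ with $\|e'\|\le\gamma/4$. By Lemma 2,
$$\|w\|\le\tfrac43(d+2)\cdot\tfrac54\gamma\le\tfrac14,$$
so $M_d=J+I$. Its inverse equals $\frac12(I-J)$ on the first two coordinates and $I$ on the rest. The inverse therefore has norm at most $1$ and symmetric part at least $\frac12I$. Hence $\langle\theta,w\rangle\le-\gamma/2+\gamma/4$. ∎

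## C Proof of Lemma 4

### C.1 One Rotation Enforces Two Instructions

Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product. Take two instructions $X_e=\varphi_e(\xi_e)$ for $e\in\{1,2\}$, an accuracy $\delta\in(0,1]$, and $G\ge1/\delta$. Introduce dials $a,b,o_1,o_2$, and put
$$z=a+\mathrm ib,\qquad Z_e=\sigma_e\frac{1+o_e}2\exp\Big(-\frac{\mathrm iGX_e}{\sigma_e^2}\Big),\qquad\sigma_1=\frac14,\quad\sigma_2=\frac1{400}.$$
Let $Z=Z_1+Z_2$. The *servo* is the term $\Theta=\Theta_1+\Theta_2$, where
$$\Theta_1=\langle z,\mathrm iZ\rangle-\langle Z_1,\mathrm iZ_2\rangle-\frac G2(X_1+X_2),\qquad \Theta_2=\frac2\delta\sum_e o_e\big(\varphi_e(\xi_e)-X_e\big).$$

**Lemma 5.** *Suppose that, at some point:*

1. *the force on $o_e$ is $\partial\Theta/\partial o_e$;*
2. *the force on $z$ is within $10^{-5}$ of $\mathrm iZ-\mathrm iz$;*
3. *the force on $X_e$ is within $G/10$ of $\partial\Theta_1/\partial X_e$;*
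4. *the dials $a,b,o_1,o_2,X_1,X_2$ have regret at most $10^{-5}$.*

*Then both instructions hold within $\delta$.*

*Proof.* Let $\Delta=z-Z$. If $\Delta\neq0$, the point $z'=Z-\mathrm i\Delta/(2|\Delta|)$ lies in the unit disk. It satisfies $\langle-\mathrm i\Delta,z'-z\rangle=|\Delta|/2$ and $|z'-z|\le3$. Summing the regrets of $a$ and $b$ against $z'$ gives $|\Delta|/2\le5\cdot10^{-5}$. Thus $|\Delta|\le10^{-4}$.

Since $\partial Z_e/\partial X_e=-\mathrm iGZ_e/\sigma_e^2$, we obtain
$$\frac{\partial\Theta_1}{\partial X_1}=\frac G{\sigma_1^2}\big(|Z_1|^2+\langle\Delta+2Z_2,Z_1\rangle\big)-\frac G2,\qquad
\frac{\partial\Theta_1}{\partial X_2}=\frac G{\sigma_2^2}\big(|Z_2|^2+\langle\Delta,Z_2\rangle\big)-\frac G2.$$
As $|Z_e|\le\sigma_e$, each inner product contributes at most $0.04G$ in absolute value. The force on $X_e$ is therefore within $0.14G$ of
$$G\Big[\Big(\frac{1+o_e}2\Big)^2-\frac12\Big].$$
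Also, $|\partial\Theta_1/\partial o_e|\le(\sqrt2+\frac14)\sigma_e/2<1$.

Suppose $\varphi_e(\xi_e)-X_e>\delta$. The force on $o_e$ then exceeds $1$, so $o_e\ge1-10^{-5}$. Hence the force on $X_e$ is at least $G/4$. But $X_e<1-\delta$, so its regret exceeds $G\delta/4\ge\frac14$, a contradiction.

If instead $\varphi_e(\xi_e)-X_e<-\delta$, then $o_e\le-1+10^{-5}$ and the force on $X_e$ is at most $-G/4$. As $X_e>-1+\delta$, we reach the same contradiction. ∎

### C.2 A Tree of Servos

Start from the system of Lemma 3 and let $\zeta_1=d^{-6}$. By adding dummy instructed dials, assume that it has $r=2^{D+1}=O(d)$ instructions. From now on, instructed dials are ordinary players.

Take a complete binary tree of depth $D$. Give each node at depth $h$ the weight $\kappa_h=10^{12(h-D)}\kappa_D$, where $\kappa_D$ is a sufficiently small constant times $\zeta_1^2/r$. Since $D=O(\log d)$, we have $\kappa_0\ge d^{-O(1)}$.

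Each node receives its own servo and contributes the term $\kappa_h(\Theta+ab)$. The nodes are connected as follows.

- Each leaf serves two original instructions, with $\delta=\zeta_1$.
- An inner node serves one instruction per child, with $\delta=10^{-6}$. If the child's dials are $a',b'$, the instruction is $X=a'$ for a new dial $X$. We also add the term $-2\kappa_{h+1}Xb'$.
- The root's dial $b$ receives the additional force $-\kappa a$, where $a$ is the root's dial and $\kappa=2\kappa_0$.

We apply Lemma 5 at each node, after dividing forces by its weight. Condition 1 holds by construction. The forces on a served dial that do not come from its own $\Theta_1$ are bounded by $d^{O(1)}$, independently of $G$. A common choice $G=d^{O(1)}$ thus gives condition 3 everywhere. Condition 4 holds at every $\zeta_2$-stable point, where $\zeta_2=\min\{10^{-5}\kappa_0,\zeta_1/2\}$.

We check condition 2 from the root downward. At the root, the term $ab$ and the additional force together give exactly $(b,-a)=-\mathrm iz$. Suppose a parent's instruction $X=a'$ holds within $10^{-6}$. Apart from the child's servo, the normalized force on $b'$ is $a'-2X$, which is within $2\cdot10^{-6}$ of $-a'$. The corresponding force on $a'$ is $b'$ plus a contribution from the parent's $\Theta_2$, of magnitude at most $10^{-12}\cdot2\cdot10^6$. Condition 2 therefore holds at the child.

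Hence all original instructions hold within $\zeta_1$. The original uninstructed players feel new forces only from the leaves' terms $\Theta_2$. These have total norm $O(r\kappa_D/\zeta_1)\le\zeta_1/4$. Every $\zeta_2$-stable point is thus $\zeta_1$-obedient for the original system, and satisfies (2).

### C.3 Making the Potential Quadratic

The non-quadratic part is a sum of $O(d)$ smooth terms, each depending on at most six coordinates. On $[-\pi,\pi]^6$, their derivatives up to order nine are bounded by some $B=d^{O(1)}$.

Multiply each term by a fixed smooth cutoff that equals $1$ near $[-1,1]^6$ and is supported inside $(-\pi,\pi)^6$. The Fourier coefficient at $\omega\in\mathbb Z^6\setminus\{0\}$ is $O(B\|\omega\|^{-9})$. Discarding frequencies above $\Omega$ changes the gradient by $O(B\Omega^{-2})$. Choose $\Omega=d^{O(1)}$ so that the total change in every force is at most $\zeta_2/8$.

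We are left with $d^{O(1)}$ terms $\psi(s)$. In each, $s$ is a linear form whose coefficients have $\ell_1$-norm one, so $s\in[-1,1]$, and $|\psi'|,|\psi''|\le K=d^{O(1)}$.

Fix one such term. The function $\Gamma(s)=\psi'(s)+Ks$ is non-decreasing and $2K$-Lipschitz. For an integer $T$, let
$$s_j=-1+\frac{2j}T,\qquad\mu_j=\frac{\Gamma(s_j)-\Gamma(s_{j-1})}2\in\Big[0,\frac{2K}T\Big].$$
Introduce dials $o'_1,\dots,o'_T$ and replace $\psi(s)$ by the quadratic term
$$\sum_{j=1}^T\mu_jo'_j(s-s_j)+\frac{\Gamma(1)+\Gamma(-1)}2\,s-\frac K2s^2.$$
Suppose first that $o'_j=\operatorname{sign}(s-s_j)$ for all $j$, with $\operatorname{sign}0=1$. The derivative in $s$ then telescopes to $\Gamma(s_{j^*})-Ks$, where $s_{j^*}$ is the largest grid point not exceeding $s$. This is within $4K/T$ of $\psi'(s)$.

In general, the regret of $o'_j$ is $\mu_j|s-s_j|\,|o'_j-\operatorname{sign}(s-s_j)|$. All but two grid points satisfy $|s-s_j|\ge2/T$. At a $\zeta$-stable point, the derivative is therefore within $12K/T+T^2\zeta/2$ of $\psi'(s)$.

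Choose $T=d^{O(1)}$, and then $\zeta\le\zeta_2/2$ with $\zeta\ge d^{-O(1)}$, so that these errors sum to at most $\zeta_2/8$. The resulting system is small, apart from the two additional forces in the statement, and it does not depend on $\theta$. Each of its $\zeta$-stable points is $\zeta_2$-stable for the system of C.2, and so satisfies (2). ∎

## D Proof of Theorem 1

Take the system of Lemma 4. Let $P=d^{O(1)}$ be an upper bound on $d$, the number of players, $\|Q\|$, $\|\mathbf c\|$, all forces, and $1/\zeta$. Set $A=d^{c_0}$, where the integer $c_0$ is large enough that $A\ge P^{10}$. Given $n$, choose the largest $d$ with $A^2m\le n$. For large $n$, we then have $n\le3A^2m$. Put $N=Am$ and $E=m^{3/2}$.

**The agents.** There are $m$ *probes*, indexed by the coordinates of $w$. Each player other than $a$ receives a *crowd* of $N$ agents. The remaining $N_a\ge n-PN\ge n/2$ agents form the crowd of $a$.

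Each crowd agent $j$ has a vector $g_j$ in her player's space. For a dial, $g_j$ is the reciprocal of the crowd's size. For every other player, let
$$g_j=\frac{\mathsf G_j}{N(\sqrt{2/\pi}+\epsilon)},\qquad\epsilon=A^{-1/3},$$
where the $\mathsf G_j$ are independent standard Gaussian vectors.

Symmetrization and the contraction inequality [16, Lemma 6.3 and Theorem 4.12] each cost a factor of two, and give
$$\mathbb E\sup_{\|\phi\|=1}\Big|\frac1N\sum_j|\langle\mathsf G_j,\phi\rangle|-\sqrt{2/\pi}\Big|\le4\,\mathbb E\Big\|\frac1N\sum_j\mathsf G_j\Big\|\le6A^{-1/2}.$$
By Markov's inequality, with probability at least $1-6PA^{-1/6}=1-o(1)$, every crowd satisfies
$$(1-3\epsilon)\|\phi\|\le\sum_j|\langle g_j,\phi\rangle|\le\|\phi\|\qquad\text{for all }\phi.\tag{4}$$
With probability $1-o(1)$, we also have $\|g_j\|\le4\sqrt m/N$ for all $j$.

**The coefficients.** View each $g_j$ as a vector in the product of the players' spaces. Define
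$$\begin{aligned}
u_{i,j}&=E\langle g_i,Qg_j\rangle&&\text{for distinct crowd agents }i,j,\\
u_{i,j}=u_{j,i}&=E\gamma\,(g_j)_i/\sqrt m&&\text{for a probe }i\text{ and }j\text{ in the crowd of }w,\\
\beta_i&=E\langle g_i,\mathbf c\rangle&&\text{for a crowd agent }i,\\
\lambda_i&=-E\kappa/(NN_a)&&\text{for }i\text{ in the crowd of }b.
\end{aligned}$$
All other coefficients vanish. Then $|\beta_i|\le4mP/A\le n$ and $|\lambda_i|\le2\sqrt m/(An)\le n^{-1/2}$.

If $i$ and $j$ both represent dials, then $|u_{i,j}|\le EP/N^2\le1$. If $g_i$ is Gaussian, condition on a vector $g_j$ satisfying the norm bound. Then $u_{i,j}$ is a centered Gaussian with standard deviation $O(EP\sqrt m/N^2)=O(P/A^2)$. A probe's coefficients are centered Gaussians with standard deviation $O(1/A)$. As $\log n=O(d)$, a union bound gives $|u_{i,j}|\le1$ for all pairs with probability $1-o(1)$. Fix vectors with all these properties.

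**From a pure profile to a point of the system.** Given $x\in\{-1,1\}^n$, let $v_\nu=\sum_jx_jg_j$, summing over the crowd of $\nu$. By (4), $\|v_\nu\|\le1$. The probes define the unit vector $\theta=(x_i/\sqrt m)_{i\le m}$. Let $F_\nu$ be the forces of Lemma 4 for this $\theta$. For $i$ in the crowd of $\nu$, write
$$H_i(x)=E\langle g_i,F_\nu(v)\rangle+e_i.$$
The error $e_i$ has two sources.

- The diagonal term $E\langle g_i,Qg_i\rangle x_i$ is missing. Over a crowd, these terms have total magnitude at most $16EP/A$.
- In the crowd of $b$, the sum $\sum_{j\ne i}x_j$ differs from $N_aa$ by at most $PN$. The total error is at most $EPN/N_a\le2EP/A$.

Thus $\sum_i|e_i|\le18EP/A$ in each crowd.

**No pure profile is nearly stable.** Let $\varepsilon=\sqrt m/A^3$, and suppose that $x_iH_i(x)\ge-\varepsilon$ for every agent. Then $|H_i|-x_iH_i\le2\varepsilon$, and the sum of these quantities over a crowd is at most $2n\varepsilon\le6E/A$. By (4),
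$$(1-3\epsilon)\|F_\nu\|-\langle F_\nu,v_\nu\rangle\le\frac{6+36P}A.$$
Hence $R_\nu\le3PA^{-1/3}+42P/A\le1/P\le\zeta$ for every player, and Lemma 4 gives (2).

A probe has $H_i=E\gamma w_i/\sqrt m$. Therefore
$$\frac1m\sum_{i\le m}x_iH_i=\frac{E\gamma}m\langle\theta,w\rangle\le-\frac{\gamma^2\sqrt m}4<-\varepsilon,$$
a contradiction. Finally, $\varepsilon\ge\sqrt{n/3}/A^4\ge\sqrt n/\log^cn$ for $c=4c_0+1$ and large $n$. ∎

## E Proof of Theorem 2

By Lemma 1, only the lower bound remains. We use coalitions $1$ and $2$ only, so the construction applies to every $k\ge2$.

**Choosing the relative sizes.** We need $s_1,s_2\in(0,1)$ with
$$s_1+s_2\ge1,\qquad(\log\alpha)'(s_1)+(\log\alpha)'(s_2)\ne0.\tag{5}$$
The function $\log\alpha(s)-\log\alpha(1-s)$ vanishes at $\frac12$. If it is not identically zero on $(0,1)$, its derivative is non-zero somewhere, which gives (5) with $s_1+s_2=1$. Otherwise, $\alpha$ is symmetric about $\frac12$ and non-constant. We then take $s_1=s_2\in(\frac12,1)$ with $\alpha'(s_1)\ne0$.

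**Construction.** Take the game of Theorem 1 on $n_0=\lfloor n/\log^{c+1}n\rfloor$ *core* agents. Identify $x_i=1$ with the action $\{1\}$ and $x_i=-1$ with $\{2\}$. Between core agents, set $u^1_{i,j}=u^2_{i,j}=u_{i,j}$.

Divide the other agents into sets $\mathcal N_1,\mathcal N_2,\mathcal N_{12}$, whose only actions are $\{1\}$, $\{2\}$ and $\{1,2\}$, respectively. Up to $O(n_0)$, their sizes are $(1-s_2)n$, $(1-s_1)n$ and $(s_1+s_2-1)n$. If $s_1+s_2=1$, we leave $\mathcal N_{12}$ empty.

For $\ell\in\{1,2\}$, core agent $i$ and each member of $\mathcal N_\ell$ have mutual base utility $\pi_i^\ell/|\mathcal N_\ell|$ in both coalitions, with $\pi_i^\ell$ chosen below. All remaining base utilities are zero.

**A core agent's incentive.** In what follows, sums over $j$ range over the other core agents. Put $\sigma=\sum_jx_j/(2(n+1))$. Counting agent $i$ as a member, coalition $1$ has relative size $\bar s_1+\sigma$ and coalition $2$ has relative size $\bar s_2-\sigma$. Here $\bar s_\ell$ does not depend on $i$ or $x$, and tends to $s_\ell$.

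Let $\alpha_1,\alpha_2$ be the values of $\alpha$ at these two sizes, and put $\chi(\sigma)=(\alpha_1-\alpha_2)/(\alpha_1+\alpha_2)$. By (5), $|\chi'(0)|$ is bounded away from zero for large $n$. Moreover, $\chi''$ is bounded near zero.

Let $r_i=\sum_ju_{i,j}+\pi_i^1+\pi_i^2$. Agent $i$'s utility in coalition $1$ minus her utility in coalition $2$ is exactly
$$\frac{\alpha_1+\alpha_2}2\Big[\sum_ju_{i,j}x_j+\pi_i^1-\pi_i^2+r_i\chi(\sigma)\Big].\tag{6}$$
Choose $\pi_i^1,\pi_i^2$ so that
$$r_i=\frac{2(n+1)\lambda_i}{\chi'(0)},\qquad\pi_i^1-\pi_i^2=\beta_i-r_i\chi(0).$$
Then $r_i=O(n/\sqrt{n_0})$ and $\pi_i^\ell=O(n_0)=o(n)$, so all base utilities lie in $[-1,1]$. By Taylor's theorem, the bracket in (6) equals
$$H_i(x)+O(|r_i|\sigma^2)=H_i(x)+O\big(\sqrt{n_0}/\log^{c+1}n\big).$$
The prefactor in (6) is bounded below by a positive constant. By Theorem 1, in every joint action some core agent gains $\Omega(\sqrt{n_0}/\log^cn)$ by switching. This proves the lower bound with $c'=2c+1$.

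**Letting every agent choose.** If $\alpha(s)\ne\alpha(1-s)$ somewhere, then $\mathcal N_{12}$ is empty. Give every agent the action set $\{\{1\},\{2\}\}$. Give each pair within $\mathcal N_\ell$ base utility $1$ in coalition $\ell$ and $-1$ in the other coalition.

Fix $i\in\mathcal N_\ell$. In any joint action, some coalition contains at least half of $\mathcal N_\ell\setminus\{i\}$. Its relative size, and hence its scaling factor, is bounded away from zero. The new utilities thus favor coalition $\ell$ by $\Omega(n)$, while core agents affect the comparison by at most $n_0=o(n)$. If any such agent is outside her designated coalition, the gap is $\Omega(n)$. Otherwise, the preceding analysis applies unchanged. ∎
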